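# Guaranteeing a Retrofit Rate when Adoption Depends on Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targets for the building sector are stated as retrofit rates, whereas adoption models are usually summarised by an expected diffusion curve. This article asks whether a rate can be secured on the *realised* curve in the consumption–investment model of Britto, Oliveira and Kleinebrahm. Under constant subsidies, however personalised, and for any distribution of the agents' parameters, the realised rate is zero at almost every date. We then consider agents who differ only in disposable capital, continuously distributed over the positive half-line. The rate remains zero almost everywhere under every continuous calendar schedule of subsidies. Moreover, such a schedule guarantees no adoption beyond the initial share until it covers the retrofit's entire net cost. A subsidy indexed to the market, by contrast, can guarantee a continuous target that rises to full adoption. Under an explicit condition on the pace of the target, we construct the cheapest such subsidy among those that neither exceed the net cost nor reward late claims. It requires no means test, reproduces wealth-ranked deadlines, and equals an integral of American option thetas.

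## 1. Introduction

Since Hassett and Metcalf (1993), the slow uptake of energy efficiency has been read in part as the rational exercise of an option to wait. Britto, Oliveira and Kleinebrahm (2026), henceforth BOK, embed this option in a model of consumption and portfolio choice. Their agent retrofits on reaching a wealth threshold, so adoption depends on the financial market. They motivate the model by the need to raise the German rate of deep retrofits from about 1% to 1.9% a year, and they obtain an adoption rate by differentiating the expected share of adopters.

A government, however, is judged on a single path, and all its households face the same market. Does the realised diffusion curve have a rate at all? Can a subsidy guarantee one, and what is the cheapest way of doing so? This article makes three contributions.

First, heterogeneity does not smooth the realised curve. For any population and any personalised constant subsidies, adoption is confined to a set of dates of Hausdorff dimension one half. In BOK's calibration, the probability that no dwelling is retrofitted during the entire second decade exceeds 45%.

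Second, varying the subsidy over time does not help. For a cohort that differs only in disposable capital, every continuous deterministic schedule gives a realised rate of zero almost everywhere. Its worst-case adoption share at any date is either the initial share or one.

Third, we solve the guarantee problem for such a cohort, assuming that the target tends to full adoption and does not move too slowly through the wealth distribution. The resulting subsidy is cheapest among all anonymous, possibly path-dependent subsidies that are capped at the net cost and do not reward late claims. Its cost can be an arbitrarily small fraction of that of the best continuous calendar schedule in this class.

Several strands of work are related. It is well known that investment at a common barrier is singular, and that idiosyncratic shocks smooth the aggregate (Bertola and Caballero, 1994). Our first two results show that neither parameter heterogeneity nor a continuous calendar policy can substitute for those shocks. Adoption targets are studied by Langer and Lemoine (2022) for forward-looking consumers, and by Bigerna et al. (2019, 2023) in real-options models. The target here must be met at every date with probability one.

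The closest work in method concerns the implementation of stopping times by transfers (Kruse and Strack, 2019). He, Tan and Zou (2021) design a universal exit contract for finitely many ordered, risk-neutral agents, using the representation of Bank and El Karoui (2004). Our verification argument uses the idea behind that representation. The same authors (2023) suggest prescribing the distribution of exits as a possible application. Recent papers optimise a regulator's objective over state-dependent subsidies for producers (Pavlis, 2026; arXiv:2612.29709). The present problem differs in its pathwise constraint and in its wealth effects: the subsidy changes each agent's valuation of the retrofit, so the types to be sorted are endogenous. Our minimality result is a dynamic relative of the smallest competitive price in Demange and Gale (1985).

Section 2 sets out the model and Section 3 the results. Section 4 evaluates them in BOK's case study, and Section 5 concludes. Proofs are collected in Appendix A.

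## 2. The model

### 2.1. The agent's decision problem

Information is generated by a Brownian motion $B$. A bond pays the rate $r>0$, and an index fund driven by $B$ has market price of risk $\kappa>0$. The state-price density is
$$\xi_t:=\exp\big(-(r+\kappa^2/2)t-\kappa B_t\big).$$
Stopping times may be infinite, in which case discounted payments are zero.

As in BOK, an agent has Stone–Geary preferences over heating and a numeraire. The weight on heating is $\beta\in(0,1)$, risk aversion is $\gamma>1$, and the effective discount rate is $\delta>0$. *Disposable capital* $z>0$ is wealth plus the present value of labour income net of subsistence spending.

At a stopping time $\tau$ the agent may raise heating efficiency from $\eta$ to $\widetilde\eta>\eta$. The *net cost* $c>0$ is the present value of the loan service less the fuel saved at subsistence demand. In BOK's notation $c=-\theta$; agents with $\theta\ge0$ invest at once and may be ignored.

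Let $e_t$ denote spending above subsistence. Once it is divided optimally between the two goods, lifetime utility is a positive multiple of
$$\mathbb E\int_0^\infty \mathrm e^{-\delta t}\frac{(g_te_t)^{1-\gamma}}{1-\gamma}\,\mathrm dt,\qquad g_t:=\begin{cases}1,&t<\tau,\\(\widetilde\eta/\eta)^\beta,&t\ge\tau.\end{cases}\tag{1}$$

A *subsidy* is a progressively measurable process $M$ with values in $[0,c]$ that is right-continuous at time zero. The agent receives $M_\tau$ on investing. BOK's subsidy to a waiting agent corresponds to a constant $M$, and their maximal rate to $M=c$. Since the market is complete, a plan can be financed with non-negative disposable capital exactly when
$$\mathbb E\int_0^\infty\xi_te_t\,\mathrm dt+p_M(\tau)\le z,\qquad p_M(\tau):=\mathbb E[\xi_\tau(c-M_\tau)]\tag{2}$$
(Karatzas and Shreve, 1998, Ch. 3). The agent maximises (1) subject to (2).

### 2.2. Modelling aggregate behaviour

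A population is a probability space $(I,\pi)$ of agents facing the same market. A *response* is a jointly measurable family $(\tau_i)$ of optimal investment times. The realised share of adopters is
$$S_t:=\pi\{i:\tau_i\le t\}.$$

We call the population a *cohort* if its agents share $\beta,\gamma,\delta,\eta,\widetilde\eta$ and $c$, and if $\Pi(z):=\pi\{i:z_i>z\}$ is continuous and strictly decreasing on $[0,\infty)$. Wealth, income and non-energy subsistence needs may all vary within a cohort, since they enter only through $z$. All members of a cohort are offered the same subsidy.

### 2.3. Design of a subsidy policy

A *target* is a continuous non-decreasing function $\underline S:[0,\infty)\to[0,1]$ with $\underline S(0)<1$. It increases strictly while below one, and tends to one. The leading example is $\underline S(t)=\min\{s_0+\varrho t,1\}$, where $\varrho$ is the required retrofit rate.

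A subsidy *guarantees* the target if it has a response with $S_t\ge\underline S(t)$ for all $t$, almost surely. The cost of the guarantee is the market value of the payments,
$$\int_I\mathbb E[\xi_{\tau_i}M_{\tau_i}]\,\pi(\mathrm di).$$

A *calendar subsidy* is a continuous deterministic function of time. A subsidy is *bankable* if
$$\mathbb E[\xi_\sigma M_\sigma]\ge\mathbb E[\xi_\tau M_\tau]\quad\text{for all stopping times }\sigma\le\tau.\tag{3}$$
This says that an agent who has retrofitted gains nothing by claiming later. Constant subsidies are bankable, as is any subsidy that capitalises a non-negative flow of payments to retrofitted dwellings. The planner seeks the cheapest bankable guarantee.

## 3. The solution

### 3.1. The agent's optimal strategies

Define
$$X_t:=(\mathrm e^{\delta t}\xi_t)^{-1/\gamma},\qquad a:=\frac{\gamma}{\gamma-1},\qquad k:=1-(\widetilde\eta/\eta)^{-\beta/a},\qquad \chi:=\frac{1-k}{ak}.$$
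At each date, $X_t$ is an increasing function of the index. We have $\mathbb E[\xi_tX_t]=\mathrm e^{-\varphi t}$, where
$$\varphi:=\frac\delta\gamma+\frac1a\Big(r+\frac{\kappa^2}{2\gamma}\Big)$$
is Merton's consumption rate. Let $n>1$ be the positive root of
$$\frac{\kappa^2}{2\gamma^2}n(n-1)+(r-\varphi)n-r=0,$$
so that $\xi X^n$ is a martingale. Finally, set
$$q(\tau):=\mathbb E[\xi_\tau X_\tau]=\varphi\,\mathbb E\int_\tau^\infty\xi_tX_t\,\mathrm dt\in[0,1],$$
$$J^M_y(\tau):=yq(\tau)-p_M(\tau),\qquad v_M(y):=\sup_\tau J_y^M(\tau),\qquad \zeta(y,v,q):=\frac y{ak}+\frac{yq}\gamma-v.$$

The first result adapts the martingale approach to discretionary stopping (Karatzas and Wang, 2000) to arbitrary subsidies.

**Lemma 1.** *For any subsidy $M$, the agent chooses $\tau$ to maximise*
$$\big(z-p_M(\tau)\big)\big(1-kq(\tau)\big)^{-a},\tag{4}$$
*and utility is a strictly increasing function of (4) where the latter is positive. A time $\tau$ is optimal if and only if, for some $y>0$, it maximises $J^M_y$ and $z=\zeta(y,v_M(y),q(\tau))$. In that case $\chi y\le z\le(1+\chi)y$.*

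We call $y$ the agent's *valuation*. The agent acts like the holder of an option to buy $yX_t$ at the price $c-M_t$, but $y$ depends on the whole subsidy process. For $M=0$ the exercise threshold is $nc/(n-1)$ (McDonald and Siegel, 1986). This corresponds to $z=c+\chi nc/(n-1)$, which is BOK's threshold.

### 3.2. Aggregate behaviour

We begin with BOK's own policy class.

**Proposition 2.** *Consider any population in which each agent receives a constant, possibly personalised, subsidy. Choose $\mu\ge0$ with $\mu\ge(r+\kappa^2/2-\delta_i)/\kappa$ for all $i$. Almost surely, $\mathrm dS$ is carried by a closed set of Hausdorff dimension $1/2$. Moreover, for $0<t<t'$,*
$$\mathbb P(S_{t'}=S_t)\ge\frac2\pi\arcsin\sqrt{t/t'}-\mu\sqrt{t'/(2\pi)}.\tag{5}$$

The next result requires no smoothness of the schedule beyond continuity.

**Theorem 3.** *Consider any response of a cohort to a calendar subsidy $M$, and let $t_0:=\inf\{t:M(t)=c\}$.*

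*(i) Almost surely, $\mathrm dS_t/\mathrm dt=0$ for almost every $t$.*

*(ii) The essential infimum of $S_t$ is $S_0$ for $t<t_0$, whereas $S_t=1$ almost surely for $t\ge t_0$.*

Hence a calendar subsidy guarantees a target only by inducing a share of at least $\underline S(t_0)$ to invest at once, and offering the full net cost at $t_0$.

### 3.3. Optimal subsidy policy

Fix a cohort and a target. If agents are served in decreasing order of capital, the target assigns the *deadline*
$$T(z):=\min\{t\ge0:\underline S(t)\ge\Pi(z)\}.$$
For $u>0$, the agent due at date $u$ has capital $\underline z(u):=\Pi^{-1}(\underline S(u))$.

Consider therefore an unsubsidised agent who must invest by a date $T$. For $y\ge0$, define
$$V(y,T):=\sup_{\tau\le T}J^0_y(\tau),\qquad b(T):=\min\{y:V(y,T)=y-c\},$$
$$\tau(y,T):=\inf\{t<T:yX_t\ge b(T-t)\}\wedge T,$$
$$\Delta(y,T):=q(\tau(y,T)),\qquad\Theta(y,T):=\mathbb E\big[\xi_T(rc-\varphi yX_T)^+\mathbb 1_{\{\tau(y,T)=T\}}\big].$$
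The last two quantities are the delta and theta of this American claim, with theta measured in time to maturity.

**Lemma 4.** *The time $\tau(y,T)$ attains $V(y,T)$. It is non-increasing in $y$ and non-decreasing in $T$. For $y>0$, the function $\Delta=\partial_yV$ is jointly continuous and non-decreasing in $y$, while $\Theta$ is non-increasing in $y$. Moreover,*
$$V(y,T)=y-c+\int_0^T\Theta(y,u)\,\mathrm du,\tag{6}$$
$$0\le\Delta(y,T)-\Delta(y,T')\le n\varphi\,(T'-T)\qquad\text{for }T\le T'.\tag{7}$$

An earlier retrofit makes each euro go further. Since $\gamma>1$, this lowers the marginal utility of money and raises the agent's valuation. To control this feedback, we require that agents with similar capital have similar deadlines:
$$T(z)-T(z')\le L\log(z'/z)\quad\text{for all }0<z<z',\qquad\text{for some }L<\frac{\gamma\chi}{n\varphi}.\tag{8}$$
Section 4 shows that this condition is mild.

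**Lemma 5.** *Assume (8). There is a unique convex $C^1$ function $v$ on $(0,\infty)$ with $v(0+)=0$ and*
$$v'(y)=\Delta\big(y,T(Z(y))\big),\qquad Z(y):=\zeta\big(y,v(y),v'(y)\big).\tag{9}$$
*The map $Z$ is an increasing bijection of $(0,\infty)$, and $\chi y\le Z(y)\le(1+\chi)y$.*

Put $\underline y(u):=Z^{-1}(\underline z(u))$, with $Z^{-1}(0):=0$, and define
$$\lambda_u:=\big(rc-\varphi\underline y(u)X_u\big)^+\mathbb 1_{\{\tau(\underline y(u),u)=u\}},\qquad M^*_t:=\frac1{\xi_t}\mathbb E\Big[\int_t^\infty\xi_u\lambda_u\,\mathrm du\ \Big|\ \mathcal F_t\Big].\tag{10}$$
The main result follows.

**Theorem 6.** *Consider a cohort and a target satisfying (8).*

*(i) The process $M^*$ is a bankable subsidy. Under it, the unique optimal time of an agent with capital $z$ is $\tau(Z^{-1}(z),T(z))$. It guarantees the target at cost*
$$\mathcal C^*=\int_0^\infty\underline S(u)\,\Theta(\underline y(u),u)\,\mathrm du.\tag{11}$$

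*(ii) Every bankable guarantee gives every agent at least the utility obtained under $M^*$, and costs at least $\mathcal C^*$. If it costs exactly $\mathcal C^*$, almost every agent invests at the time in (i).*

*(iii) Any scheme of mandated investment times and personalised transfers that meets the target almost surely, and leaves every agent at least as well off as $M^*$ does, costs at least $\mathcal C^*$.*

Some remarks are in order. No deadline is imposed, and the planner need not observe any agent's wealth. The subsidy capitalises a flow $\lambda$ which is paid only when adoption is not ahead of schedule. That flow covers the marginal agent's running loss, namely interest on the net cost less the comfort gained.

By (A6) below, as long as $S_t<1$,
$$M_t^*=\int_{\underline S^{-1}(S_t)}^\infty\Theta\big(\underline y(u)X_t,\,u-t\big)\,\mathrm du.\tag{12}$$
The subsidy thus depends only on the date, the index and the current share of adopters, and it is non-increasing in each of the last two. It also restores a realised rate. Since $S-\underline S\ge0$, the rate of adoption equals the target rate at almost every date on which the target binds.

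Finally, we compare the two kinds of policy.

**Corollary 7.** *Under the assumptions of Theorem 6,*
$$\mathcal C^*\le\int_0^\infty\underline S(u)\,\mathbb E\Big[\xi_u\Big(rc-\frac{\varphi\,\underline z(u)}{1+\chi}X_u\Big)^+\Big]\mathrm du.\tag{13}$$
*Every guarantee by a bankable calendar subsidy costs at least*
$$\underline{\mathcal C}:=\inf_{t>0}\max\Big\{c\,\mathrm e^{-rt},\ \underline S(t)\big(c-\underline z(t)/\chi\big)\Big\}>0.\tag{14}$$
*There are a cohort and a target for which (8) holds for all small $\kappa$, and $\mathcal C^*/\underline{\mathcal C}\to0$ as $\kappa\to0$.*

The bound (13) is a strip of European puts, and is small when shortfalls are cheap to insure. The bound (14) does not involve $\kappa$, because a calendar subsidy must provide for adverse paths however unlikely they are.

## 4. Case study

BOK's German single-family home has $r=0.025$, $\kappa=0.225$, $\gamma=4$, $\delta=0.05$, $\beta=0.007$ and $\widetilde\eta/\eta=5$. It follows that $\varphi\approx0.0360$, $n\approx9.60$ and $\chi\approx88.4$.

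In their heterogeneous population, effective discount rates are at least $0.045$, so Proposition 2 applies with $\mu=0.024$. The probability that none of the 750,000 dwellings is retrofitted in the eleventh year is then at least $0.77$. For the whole second decade it is at least $0.45$. Both bounds hold with or without their subsidy.

For a cohort with the baseline parameters, the bound on $L$ in (8) is about 1,020 years. Suppose that $\log z$ is normal with standard deviation $s$, and that the target rises by 1.9 percentage points a year. One may then take $L=(0.019\,s\sqrt{2\pi})^{-1}\approx21/s$. Theorem 6 therefore applies whenever $s>0.021$, that is, whenever disposable capital is dispersed by more than about two per cent.

## 5. Conclusions & outlook

When adoption is driven by a common financial market, a smooth expected diffusion curve conceals long standstills. For a cohort ranked by wealth, continuous calendar subsidies cannot produce a steady rate. A countercyclical subsidy can keep adoption on target, and under (8) the cheapest bankable one is given by (12).

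Three questions remain open. Theorem 6 does not cover agents with different preferences or net costs, whose order of adoption may depend on the path. It does not cover targets that violate (8) or stop short of full adoption. Nor does it exclude a cheaper guarantee that rewards late claims, although by part (iii) such a scheme must leave some agents worse off.

## Appendix A. Mathematical proofs

We use two standard facts of optimal stopping (Karatzas and Shreve, 1998, App. D; Peskir and Shiryaev, 2006, §2). Suppose that the reward is continuous, has an integrable supremum, and vanishes at infinity if the horizon is infinite. Then the first time at which value and reward coincide is optimal, and they coincide at every optimal time. Both $\xi$ and $\xi X$ are exponential Brownian martingales discounted at a positive rate, so they have these properties.

### Proof of Lemma 1

Fix $\tau$, and write $q=q(\tau)$ and $p=p_M(\tau)$. If $z\le p$, no plan has finite utility, whereas $\tau=\infty$ gives (4) the value $z>0$. So let $z>p$, and put
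$$e_t=AX_t\big(1-k\mathbb 1_{\{t\ge\tau\}}\big),\qquad A=\frac{\varphi(z-p)}{1-kq}.$$
This plan exhausts (2), and its discounted marginal utility is $A^{-\gamma}\xi_t$. It is therefore optimal by concavity. It gives (1) the value $\varphi^{-\gamma}\mathcal E(q,p)^{1-\gamma}/(1-\gamma)$, where $\mathcal E(q,p):=(z-p)(1-kq)^{-a}$.

The equation $z=\zeta(y,yq-p,q)$ is equivalent to $y=ak(z-p)/(1-kq)$. For this $y$ and any $q'\in[0,1]$,
$$yq'-p'\le yq-p\quad\Longrightarrow\quad\mathcal E(q',p')\le\mathcal E(q,p).\tag{A1}$$
Indeed, Bernoulli's inequality gives
$$z-p'\le(z-p)\Big(1-\frac{ak(q'-q)}{1-kq}\Big)\le(z-p)\Big(\frac{1-kq'}{1-kq}\Big)^a.$$
This proves sufficiency.

For necessity, let $\tau$ be optimal, let $\sigma$ be any stopping time, and let $\varepsilon\in(0,1)$. For $h>0$, choose $E_h\in\mathcal F_h$ of probability $\varepsilon$. Stop at $\sigma\vee h$ on $E_h$ and at $\tau\vee h$ elsewhere. Backward martingale convergence and Blumenthal's law give $\mathbb E[Y\mathbb 1_{E_h}]\to\varepsilon\mathbb E[Y]$ as $h\downarrow0$, for every integrable $Y$. Since $M$ is right-continuous at zero, the pair $(q,p_M)$ of the new time converges to
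$$(1-\varepsilon)(q,p)+\varepsilon\big(q(\sigma),p_M(\sigma)\big).$$
The value of $\mathcal E$ at this point is at most $\mathcal E(q,p)$. Differentiating at $\varepsilon=0$ yields $J^M_y(\sigma)\le J^M_y(\tau)$.

The bounds on $z$ follow from $p\ge0$, $v_M\ge0$ and $q\le1$. ∎

We record two comparisons, the first being the usual lattice argument (Topkis, 1978). Let $\tau$ and $\tau'$ maximise $J^M_y$ and $J^M_{y'}$, where $y<y'$. Then
$$0\le J^M_{y'}(\tau')-J^M_{y'}(\tau\wedge\tau')=\big[J^M_y(\tau\vee\tau')-J^M_y(\tau)\big]+(y'-y)\big[q(\tau')-q(\tau\wedge\tau')\big].$$
Both brackets are non-positive, and $q$ is strictly decreasing in the stopping time. Hence
$$\tau'\le\tau\quad\text{a.s.}\tag{A2}$$

Next, $v_M$ is convex with $0\le v_M(y)\le y$, and $q(\tau)$ is a subgradient at $y$ whenever $\tau$ maximises $J_y^M$. Any subgradients $q,q'$ at $y<y'$ satisfy $q\le q'\le1$ and $v_M(y')-v_M(y)\le q'(y'-y)$. Consequently,
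$$\zeta(y',v_M(y'),q')-\zeta(y,v_M(y),q)\ge\chi(y'-y).\tag{A3}$$

### Proof of Proposition 2

We first describe behaviour under an arbitrary calendar subsidy. The function
$$U(t,y):=\sup_\sigma\mathbb E\big[\xi_\sigma(yX_\sigma-c+M(t+\sigma))\big]$$
is continuous, since $M$ is bounded and continuous and $r>0$. It is non-negative, and $U(t,y)-y$ is non-increasing in $y$. The stopping set is therefore of the form $\{y\ge b_M(t)\}$, where $b_M$ is lower semicontinuous and $c-M(t)\le b_M(t)\le\infty$.

Every maximiser $\tau$ of $J_y^M$ satisfies, almost surely,
$$yX_u\le b_M(u)\ \text{ for all }u<\tau,\qquad yX_\tau\ge b_M(\tau)\ \text{ if }\tau<\infty.\tag{A4}$$
The second statement holds because value and reward coincide at $\tau$. For the first, use (A2) to compare $\tau$ with the first entrance times of valuations increasing to $y$.

Now let $M$ be constant. If $M=c$, the agent invests at once. Otherwise $b_M$ is a positive constant, and (A4) shows that a finite $\tau_i$ is a time at which the agent's process $X$ equals its running maximum. Call this a record time. It is a record time of $B_t+\mu_it$, where $\mu_i=(r+\kappa^2/2-\delta_i)/\kappa$. As $\mu\ge\mu_i$, it is also a record time of $B_t+\mu t$.

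By Fubini's theorem, $\mathrm dS$ is almost surely carried by the record set of $B_t+\mu t$. This set is closed, and has dimension $1/2$ by Lévy's theorem and the Cameron–Martin theorem.

For $\mu=0$, the arcsine law gives the probability of no record in $(t,t']$ as the first term in (5). Adding the drift changes the law on $[0,t']$ by at most $\mu\sqrt{t'/(2\pi)}$ in total variation. ∎

### Proof of Theorem 3

*Part (i).* Let $\mathcal R$ be the set of $t>0$ such that $b_M(t)<\infty$, $b_M>0$ on $[0,t)$, and
$$b_M(t)/X_t\le\inf_{u<t}b_M(u)/X_u.$$
The infimum is left-continuous in $t$ and upper semicontinuous in the path, so $\mathcal R$ is jointly measurable. By (A4) and Fubini's theorem, $\mathcal R$ carries $\mathrm dS$ on $(0,\infty)$. It suffices to show that $\mathbb P(t\in\mathcal R)=0$ for almost every $t$.

At most one date has $b_M(t)=0$ and $b_M>0$ on $[0,t)$, so assume $0<b_M(t)<\infty$. For any finite function $F$, the set of $t$ at which $|F(t-h)-F(t)|/h\to\infty$ as $h\downarrow0$ is Lebesgue-null (Saks, 1937, Ch. IX, §4). Apply this to $F=\arctan b_M$. For almost every such $t$, there are then a constant $K$ and deterministic dates $u_j\uparrow t$, $u_j<t$, with
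$$|\log b_M(t)-\log b_M(u_j)|\le K(t-u_j).$$
If $t\in\mathcal R$, it follows that $\log X_t-\log X_{u_j}\ge-K(t-u_j)$, and so
$$\liminf_j\ (B_t-B_{u_j})/\sqrt{t-u_j}\ge0.$$
Each of these ratios is standard normal, so with positive probability infinitely many lie below $-1$. By Blumenthal's law for the time-reversed motion, that probability is one. Hence $\mathbb P(t\in\mathcal R)=0$.

*Part (ii).* If $t_0<\infty$, then $U(t_0,y)=y$ and $b_M(t_0)=0$. By (A4), every agent invests by $t_0$.

Now let $0<t<t_0$ and $\varepsilon>0$. Each $\tau_i$ is either almost surely zero or almost surely positive, and we may assume $S_0<1$. Choose a waiting agent $j$ such that the waiting agents with valuations above $y_j$ have mass less than $\varepsilon$. By (A4), there are $h\in(0,t)$ and $N<\infty$ for which the event
$$\{y_jX_u\le b_M(u)\text{ on }[0,h],\quad X_u\le N\text{ on }[0,t]\}$$
has positive probability. By the Cameron–Martin theorem, this remains true with $X_u$ replaced by $X_u\mathrm e^{\alpha u}$.

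Choose $\alpha>0$ with $y_jN\mathrm e^{-\alpha h}<\min_{[0,t]}(c-M)$. On the modified event, $y_jX_u<b_M(u)$ throughout $(0,t]$. By (A4), agents with valuations at most $y_j$ then do not invest during $(0,t]$, so $S_t\le S_0+\varepsilon$. ∎

### Proof of Lemma 4

The proof is in three steps. Write $f(y):=rc-\varphi y$, so that
$$J_y^0(\tau)=y-c+\mathbb E\int_0^\tau\xi_tf(yX_t)\,\mathrm dt.$$

*(a) The boundary and the delta.* The function $V(y,T)-y+c$ is non-negative. It is convex, non-increasing and Lipschitz in $y$, and non-decreasing and Lipschitz in $T$. For $T>0$ it is positive when $y<rc/\varphi$, and it vanishes above the perpetual threshold $nc/(n-1)$. Hence $b$ is finite and non-decreasing on $(0,\infty)$, with $b\ge rc/\varphi$. The optimality and monotonicity of $\tau(y,T)$ follow, as does the monotonicity of $\Delta$ and $\Theta$ in $y$.

As $y'\downarrow y$, we have $\tau(y',T)\to\tau(y,T)$ because the stopping set is closed. The same holds almost surely as $y'\uparrow y$, because $X$ exceeds its value at $\tau(y,T)$ immediately afterwards, while $b(T-t)$ does not increase in $t$. Thus $\Delta(\cdot,T)$ is a continuous subgradient of $V(\cdot,T)$, and so is its derivative.

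*(b) The theta.* We compare neighbouring horizons, as in De Angelis and Stabile (2019). Let $\tau=\tau(y,T)$. Prolonging $\tau$ to $T+h$ on the event $\{\tau=T,\ f(yX_T)>0\}$ gives
$$\liminf_{h\downarrow0}\frac{V(y,T+h)-V(y,T)}h\ge\Theta(y,T).$$
Truncating $\tau$ at $T-h$ gives
$$\frac{V(y,T)-V(y,T-h)}h\le\frac1h\,\mathbb E\int_{T-h}^T\xi_tf^+(yX_t)\mathbb 1_{\{\tau>t\}}\,\mathrm dt\longrightarrow\Theta(y,T).$$
So $\partial_TV=\Theta$ wherever the Lipschitz function $V(y,\cdot)$ is differentiable, which proves (6).

*(c) The mixed estimate.* Let $0<y<y'$, $\tau=\tau(y,T)$ and $\tau'=\tau(y',T)\le\tau$. Then
$$\Theta(y,T)-\Theta(y',T)\le\varphi(y'-y)\,\mathbb E[\xi_TX_T;\tau'=T]+\mathbb E[\xi_Tf^+(yX_T);\tau'<T=\tau].$$
On $\{\tau'<T\}$, put $\ell:=y'X_{\tau'}$, so that $\ell\ge b(T-\tau')\ge rc/\varphi$. The process
$$H_t:=rc\,\xi_t\big(1-(yX_t/\ell)^n\big),\qquad t\ge\tau',$$
is a supermartingale. Since $b(T-t)\le\ell$ for $t\in[\tau',T)$, we have $yX_\tau\le\ell$. Therefore
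$$H_\tau\ge rc\,\xi_\tau(1-yX_\tau/\ell)\ge\xi_\tau f^+(yX_\tau).$$
On the other hand,
$$H_{\tau'}=rc\,\xi_{\tau'}\big(1-(y/y')^n\big)\le\varphi\ell\,\xi_{\tau'}\,n\frac{y'-y}{y'}=n\varphi(y'-y)\,\xi_{\tau'}X_{\tau'}.$$
Optional sampling now yields
$$0\le\Theta(y,T)-\Theta(y',T)\le n\varphi(y'-y)\,q(\tau')\le n\varphi(y'-y).$$
Taking difference quotients in $y$ of $V(y,T')-V(y,T)=\int_T^{T'}\Theta(y,u)\,\mathrm du$ gives (7). Together with step (a), this gives joint continuity of $\Delta$. ∎

### Proof of Lemma 5

For $y>0$ and $v\in\mathbb R$, consider the map
$$q\longmapsto\Delta\big(y,\,T(\zeta(y,v,q)\vee\chi y)\big)\tag{A5}$$
on $[0,1]$. By (7) and (8), it is a contraction with modulus $\vartheta:=n\varphi L/(\gamma\chi)<1$. Its fixed point $\Phi(y,v)$ is continuous, bounded, and non-increasing in $v$. Hence the equation $v'=\Phi(y,v)$ with $v(0+)=0$ has a $C^1$ solution, which is unique by monotonicity.

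Write $q=v'$, define $Z$ as in (9), and put $\widehat Z(y):=Z(y)\vee\chi y$. Fix $y$. As $y'\downarrow y$,
$$Z(y')-Z(y)=(y'-y)\Big(\frac{1-kq(y)}{ak}+o(1)\Big)+\frac y\gamma\big(q(y')-q(y)\big),$$
and the first term is eventually positive. Suppose that $d:=\widehat Z(y)-\widehat Z(y')\ge0$ for such a $y'$. Then $\widehat Z(y)\ge\chi y'>\chi y$, so $\widehat Z(y)=Z(y)$. Using the monotonicity of $\Delta$ in $y$ together with (7) and (8), we obtain
$$d\le Z(y)-Z(y')<\frac y\gamma\big(q(y)-q(y')\big)\le\frac y\gamma\,n\varphi L\,\frac d{\chi y}=\vartheta d,$$
which is impossible.

The continuous function $\widehat Z$ is therefore strictly increasing. It follows that $q(y)=\Delta(y,T(\widehat Z(y)))$ is non-decreasing, so $v$ is convex and $0\le v(y)\le yq(y)$. This gives $\chi y\le Z(y)\le(1+\chi)y$. Hence $Z=\widehat Z$ is an increasing bijection and (9) holds. Any convex solution of (9) likewise has $Z(y)\ge\chi y$, and so solves $v'=\Phi(y,v)$. ∎

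### Proof of Theorem 6

Write $T^*(y):=T(Z(y))$ and $\tau^*(y):=\tau(y,T^*(y))$. Both are non-increasing in $y$, and $T^*$ is continuous. For $u>0$, we have $T^*(y)\le u$ if and only if $y\ge\underline y(u)$. The proof is in six steps.

*(a) The subsidy.* Since $0\le\lambda\le rc$, the continuous process $M^*$ takes values in $[0,c]$ and satisfies (3). For any stopping time $\sigma$, the strong Markov property gives, on $\{\sigma<\infty\}$,
$$M^*_\sigma=\int_\sigma^\infty\Theta\big(\underline y(u)X_\sigma,u-\sigma\big)\,\mathbb 1_{\{\tau(\underline y(u),u)>\sigma\}}\,\mathrm du.\tag{A6}$$

*(b) An envelope identity.* Fix $t\ge0$ and $x>0$. For $y>0$ with $T^*(y)\ge t$, we claim that
$$W(y):=V\big(yx,T^*(y)-t\big)+\int_{T^*(y)}^\infty\Theta\big(\underline y(u)x,u-t\big)\,\mathrm du=\int_0^yx\,\Delta\big(wx,T^*(w)-t\big)\,\mathrm dw.\tag{A7}$$
Take $y<y'$ in this range, with deadlines $T\ge T'$. On $(T',T)$ we have $y\le\underline y(u)\le y'$. By (6) and the monotonicity of $\Theta$,
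$$V(y'x,T-t)-V(yx,T-t)\le W(y')-W(y)\le V(y'x,T'-t)-V(yx,T'-t).$$
Since $\Delta$ is continuous, $W'(y)=x\Delta(yx,T^*(y)-t)$.

For $u>T$ we have $0\le\underline y(u)\le y$. Replacing $\underline y(u)$ by $y$ shows that $W(y)\ge\lim_{u\to\infty}V(yx,u)\ge0$. Replacing it by zero bounds the integral in $W$ by $c\,\mathrm e^{-r(T-t)}$, while $V(yx,T-t)\le yx-c\,\mathrm e^{-r(T-t)}$. Thus $0\le W(y)\le yx$, so $W(0+)=0$ and (A7) follows. For $t=0$ and $x=1$, it reads $W=v$.

*(c) Verification.* If $\tau^*(y)<u<T^*(y)$, then $\underline y(u)>y$ and $\tau(\underline y(u),u)\le\tau^*(y)<u$, so $\lambda_u=0$. Hence
$$\mathbb E\big[\xi_{\tau^*(y)}M^*_{\tau^*(y)}\big]=\int_{T^*(y)}^\infty\Theta(\underline y(u),u)\,\mathrm du,\tag{A8}$$
and (A7) gives $J^{M^*}_y(\tau^*(y))=v(y)$.

Now let $\sigma$ be any stopping time, and define
$$R(w):=\begin{cases}\xi_\sigma X_\sigma\,\Delta\big(wX_\sigma,T^*(w)-\sigma\big),&\tau^*(w)>\sigma,\\ \xi_\sigma X_\sigma,&\tau^*(w)\le\sigma.\end{cases}$$
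By the strong Markov property,
$$\mathbb E[R(w)]=q(\sigma\vee\tau^*(w))\le q(\tau^*(w))=v'(w).$$
It therefore suffices to prove the pathwise inequality
$$\xi_\sigma(yX_\sigma-c+M^*_\sigma)\le\int_0^yR(w)\,\mathrm dw.\tag{A9}$$

Suppose first that $\tau^*(y)>\sigma$. Drop the indicator in (A6), and use $\underline y(u)>y$ for $u<T^*(y)$, to obtain
$$M^*_\sigma\le\int_\sigma^{T^*(y)}\Theta(yX_\sigma,u-\sigma)\,\mathrm du+\int_{T^*(y)}^\infty\Theta(\underline y(u)X_\sigma,u-\sigma)\,\mathrm du.$$
Then (6) and (A7), with $t=\sigma$ and $x=X_\sigma$, give (A9).

In general, let $\ell:=\sup\{w\le y:\tau^*(w)>\sigma\}$, with $\sup\emptyset=0$. If $\ell>0$, then (A9) holds at $\ell$ by taking limits from below. If $\ell=0$, it holds there because $M^*\le c$. Between $\ell$ and $y$, both sides grow with slope $\xi_\sigma X_\sigma$. This proves (A9), and hence $v_{M^*}=v$.

*(d) Part (i).* By Lemma 1, $\tau^*(y)$ is optimal for the agent with capital $Z(y)$. Conversely, since $v$ is differentiable and $Z$ is injective, every optimal time $\tau$ of this agent has valuation $y$. The values of $J^{M^*}_y$ at $\tau\wedge\tau^*(y)$ and $\tau\vee\tau^*(y)$ sum to $2v(y)$, so both times are maximisers. Both then have $q=v'(y)$, and so they coincide. Thus $\tau=\tau^*(y)$.

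Every agent invests by the deadline $T(z_i)$, and $\pi\{i:T(z_i)\le u\}=\underline S(u)$. The target is therefore met, and integrating (A8) over the cohort gives (11).

*(e) Comparison of utilities.* Let $M$ be bankable, with a response $(\tau_i)$ that meets the target and valuations $(y_i)$. Fix a point $y$ at which $v_M$ is differentiable, and put
$$q:=v_M'(y),\qquad z:=\zeta(y,v_M(y),q).$$
Convexity gives $v_M(y)\le yq$, so $z\ge\chi y$.

Take an agent $j$ with $z_j>z$. By (A3), $y_j>y$, and every agent with $y_i\ge y_j$ has $z_i\ge z+\chi(y_j-y)$. By (A2), agents with $y_i<y_j$ invest no earlier than $j$. On the event $\{\tau_j>T(z)\}$, we therefore have almost surely
$$S_{T(z)}\le\Pi\big(z+\chi(y_j-y)\big)<\Pi(z)\le\underline S(T(z)).$$
Since the target is met, $\tau_j\le T(z)$ almost surely.

Let $\tau:=\tau(y,T(z))$. Optimality of $\tau_j$ and bankability give
$$0\le J^M_{y_j}(\tau_j)-J^M_{y_j}(\tau_j\wedge\tau)\le\big[J^0_y(\tau_j\vee\tau)-J^0_y(\tau)\big]+(y_j-y)\big[q(\tau_j)-q(\tau_j\wedge\tau)\big].$$
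The first bracket is non-positive because $\tau_j\vee\tau\le T(z)$. Hence $\tau_j\le\tau$, and $q(\tau_j)\ge\Delta(y,T(z))$.

Since $\Pi$ is strictly decreasing, we may let $z_j\downarrow z$. Then $y_j\to y$ by (A3), so the subgradients $q(\tau_j)$ converge to $q$. It follows that $q\ge\Delta(y,T(z))$. As (A5) is a contraction, this means
$$v_M'(y)\ge\Phi(y,v_M(y))\quad\text{for almost every }y.$$
The Lipschitz function $v-v_M$ vanishes at zero. Because $\Phi$ is non-increasing in its second argument, its derivative is non-positive at almost every point where it is positive. Thus $v\le v_M$.

Let $(q^*,p^*)$ be the pair chosen by agent $i$ under $M^*$. Then $y_iq^*-p^*\le v(y_i)\le v_M(y_i)$. By (A1), the agent is at least as well off under $M$.

*(f) Comparison of costs.* Suppose that the times $(\tau_i)$ meet the target, and that agent $i$ receives transfers of market value $G_i$ and is at least as well off as under $M^*$. The time $\tau_i$ was available under $M^*$, so (4) implies $G_i\ge\mathbb E[\xi_{\tau_i}M^*_{\tau_i}]$. By Tonelli's theorem,
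$$\int_IG_i\,\pi(\mathrm di)\ge\mathbb E\int_0^\infty\xi_u\lambda_uS_u\,\mathrm du\ge\mathbb E\int_0^\infty\xi_u\lambda_u\underline S(u)\,\mathrm du=\mathcal C^*.$$
This proves (iii) and, by step (e), the cost bound in (ii). If equality holds, then $G_i=\mathbb E[\xi_{\tau_i}M^*_{\tau_i}]$ for almost every $i$. For these agents $\tau_i$ is optimal under $M^*$, and the uniqueness in (i) applies. ∎

### Proof of Corollary 7

To obtain (13), drop the indicator in $\Theta$ and use $\underline y\ge\underline z/(1+\chi)$. The infimum in (14) is positive because its second entry tends to $c$ as $t\to\infty$.

Consider a guarantee by a bankable calendar subsidy. If $t_0=0$, it costs $c\ge\underline{\mathcal C}$. Otherwise, Theorem 3 gives $S_0\ge\underline S(t)$ for $0<t<t_0$. The infimum of capital among immediate adopters is then at most $\underline z(t)$. Each of them has $z_i/\chi\ge y_i\ge c-M(0)$, so
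$$M(0)\ge c-\underline z(t)/\chi.$$
Since $M(0)<c$ and $\underline z(t)\to0$, this forces $t_0<\infty$. Letting $t\uparrow t_0$, the payments at time zero amount to at least $\underline S(t_0)(c-\underline z(t_0)/\chi)$. Moreover, every agent invests by $t_0$, and so by (3) receives at least $c\,\mathrm e^{-rt_0}$ in market value. This proves (14).

For the last claim, take $\delta<r$, put $\alpha:=(r-\delta)/\gamma$, and choose the target for which
$$\underline z(u)=\frac{(1+\chi)rc}{r-\alpha}\,\mathrm e^{-\alpha u}.$$
One may then take $L=1/\alpha$. As $\kappa\to0$, we have $\varphi\to r-\alpha$ and $n\to r/\alpha$. Fix $\beta$ so small that $\gamma\chi>r(r-\alpha)/\alpha^2$; then (8) holds for all small $\kappa$. Since $X_u\to\mathrm e^{\alpha u}$, the integrand in (13) tends to zero, and it is bounded by $rc\,\mathrm e^{-ru}$. Hence $\mathcal C^*\to0$, while $\underline{\mathcal C}$ is unchanged. ∎
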